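# Reverse Diffusion Sampling from Unbiased Marginal Estimates: The Optimal Horizon Exponent under Bounded Variance Is 6/5

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Diffusion Sequential Monte Carlo (RDSMC) corrects a diffusion sampler using nonnegative unbiased estimates of the noised marginal densities. We determine how many such estimates one sample requires. Suppose that the estimates are independent with bounded relative variance, that the unnormalized target can be evaluated exactly, and that each of the $T$ reverse transitions is at most a constant times a known proposal. For total variation error $\varepsilon\le 1/30$, the worst-case number of estimator calls is $\min\{T^{6/5}\varepsilon^{-2/5},\,T^2\}$, up to logarithmic factors. Under a bounded $p$-th relative moment, the exponent $6/5$ becomes $1+1/(4p-3)$. A block version of RDSMC attains this rate. The lower bound holds for every algorithm that treats the estimator as a black box, already for one-dimensional targets with a geometric noise schedule.

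## 1 Introduction

A diffusion sampler reaches an unnormalized target through a sequence of progressively less noisy versions of it. The densities of these versions would be ideal guides for sequential Monte Carlo (SMC), but they are intractable integrals.

Wu, Han, Naesseth and Cunningham [1] observe that Monte Carlo score estimation also yields unbiased estimates of these densities. Their sampler, RDSMC, uses them to build *exact approximations* of the optimal intermediate targets. It needs only the score and marginal estimates that its inner routine returns. They prove consistency as the number of particles grows, which leaves open the cost of RDSMC and of the best method with the same access.

Existing theory gives a quadratic bound. Repeated calls approximate each marginal within a constant factor, and about $T^2$ such approximations suffice for $T$ steps [2, 3, 4]. Given only constant-factor approximations, nearly $T^2$ queries are also necessary in the autoregressive setting [5]. Exact marginals permit nearly linear cost.

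We show that unbiased estimates lie strictly between these cases. Our contributions, under the assumptions of §2, are:

- **A faster sampler.** With bounded relative variance, Block RDSMC reaches error $\varepsilon$ in $\tilde O(\min\{T^{6/5}\varepsilon^{-2/5},T^2\})$ calls.
- **A matching lower bound.** No black-box algorithm improves on this by more than logarithmic factors, even if it chooses its own noise levels and receives noisy score estimates. The bounds match for every moment order $p>1$ and every $\varepsilon\le1/30$.
- **Two extensions.** The same rates hold for autoregressive sampling. In $\mathbb R^d$, at fixed accuracy and smoothing, $\tilde O(d^{6/5})$ bounded-variance calls suffice for the Gaussian smoothing of any target with bounded second moment, with no assumption on proposals.

## 2 Background

**Diffusion marginals.** Let $x_0\sim\pi=\tilde\pi/Z$ start a Markov chain with known transitions $\pi(x_{t+1}\mid x_t)$, where $x_t\mid x_0\sim\mathcal N(\alpha_tx_0,\sigma_t^2I)$. Let $\pi_t$ be the density of $x_t$ and put $v_t=Z\pi_t$. We assume that $\pi_T$ can be sampled, as when $\alpha_T=0$. Starting from another base distribution adds its distance from $\pi_T$ to the error.

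**RDSMC.** At each step, RDSMC resamples $N$ particles and moves them with a proposal $q$. It then draws estimates $\hat\pi_t$ of $v_t(x_t)$ and assigns the weights
$$w_t=\frac{\hat\pi_t\;\pi(x_{t+1}\mid x_t)}{\hat\pi_{t+1}\;q(x_t\mid x_{t+1})}.\tag{1}$$

**Estimator calls.** A *call* at $(t,x)$ returns a fresh independent draw $\hat\pi\ge0$ from a law that depends on $(t,x)$. The proposals can be sampled and evaluated for free. Define
$$R_t=\frac{\pi(x_t\mid x_{t+1})}{q(x_t\mid x_{t+1})}=\frac{v_t(x_t)\,\pi(x_{t+1}\mid x_t)}{v_{t+1}(x_{t+1})\,q(x_t\mid x_{t+1})}.$$
For fixed $p>1$ and $K\ge2$, we assume:

- **(a)** $\mathbb E\hat\pi=v_t(x)$ and $\mathbb E\hat\pi^p\le Kv_t(x)^p$ for all $t,x$;
- **(b)** calls at $t=0$ return $\tilde\pi(x)$ exactly;
- **(c)** $R_t\le K$ for all $t$.

The *cost* of an algorithm is its maximum number of calls. Its *error* is the total variation (TV) distance between $\pi$ and the law of its output.

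## 3 Method

We describe the sampler in §3.1 and the hard target in §3.2, and state the result in §3.3. Both constructions divide time into blocks of length about
$$k_*=\min\big\{T,\ (T/\varepsilon^2)^{1/(4p-3)}\big\}.$$

**Notation.** Constants $c,C>0$ depend only on $p$ and $K$ and may change between lines. We put $\Lambda=\log(T/\varepsilon)$. The standard normal density is $\phi$, and $\xi\sim\phi$.

### 3.1 Block RDSMC

A *coarse estimate* $\bar v$ is the median of $O(\Lambda)$ averages of $O(1)$ calls each. It is biased, but it lies within a factor 2 of $v_t(x)$ with high probability. We use coarse estimates inside a block and an accurate estimate only at its end.

> **Algorithm 1: Block RDSMC** (parameters $k,N,m,J$)
>
> Draw $x\sim\pi_T$. Split the steps into $n=\lceil T/k\rceil$ blocks of length at most $k$. For each block in turn, from time $a$ down to time $b$, make up to $J$ independent attempts:
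>
> 1. Place $N$ particles at $x$, with weights $w_a^{(i)}=1$ and one shared coarse estimate $\bar v_a$.
> 2. For $t=a-1,\dots,b$, resample multinomially, propagate with $q$, and compute the weights (1) with coarse estimates in place of $\hat\pi$.
> 3. Set $\hat Z=\prod_{t=b}^{a}\frac1N\sum_iw_t^{(i)}$. Select a particle $y$, with coarse estimate $\bar v$, in proportion to $w_b$.
> 4. Let $\bar\pi$ be the average of $m$ fresh calls at $(b,y)$. With probability $\min\{1,\hat Z/8\}\cdot\min\{1,\bar\pi/(4\bar v)\}$, set $x\leftarrow y$ and go to the next block.
>
> An attempt whose weights all vanish is rejected. If all $J$ attempts are rejected, stop with an arbitrary output. Otherwise return the final $x$.

Two facts, proved in Appendix A, determine the cost when $p=2$.

*Observation 1.* The coarse estimates cancel. With $N\asymp k\Lambda$ particles, the only substantial error in a block comes from capping $\bar\pi$. This tilts the transition by a factor $1+O(1/m)$.

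*Observation 2.* These tilts add in squares, so the total error is $O(\sqrt{T/k}/m)$.

A block already costs $\tilde O(k^2)$ calls, so we can afford $m\asymp k^2$. Error $\varepsilon$ then corresponds to $k^5\asymp T/\varepsilon^2$, and the total cost is $\tilde O(Tk)$.

### 3.2 A target with hidden volatility

The hard target is $\phi$ times a lognormal multiplicative cascade. Its scales are grouped into $n$ blocks of $k$ levels. Each interval at the top of a block carries a hidden sign, which slightly raises or lowers the variance of the multipliers in the next $k$ levels. This changes the mass of the interval by about $e^{\pm\eta}$, where $\eta\asymp\varepsilon/\sqrt n$. An accurate sample must therefore favor intervals with positive signs.

The estimator usually omits this change in mass and restores unbiasedness through rare large answers. A sampler can wait for those answers, or it can try to detect the change in variance. We show that every combination of the two needs $\tilde\Omega(nk^2)$ calls.

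### 3.3 Theoretical guarantees

**Theorem 1 (Informal).** *Under (a)–(c), for $\varepsilon\le1/30$ and large $T$, the optimal worst-case cost of error $\varepsilon$ lies between*
$$c\,\frac{Tk_*}{\log^4T}\qquad\text{and}\qquad C\,Tk_*\log^3(T/\varepsilon).$$

Appendices A and B give the formal statements and proofs, and Appendix C gives the two extensions.

At fixed accuracy, the exponent $1+1/(4p-3)$ tends to 2 as $p\downarrow1$ and to 1 as $p\to\infty$. For $p=2$, the cost becomes quadratic at $\varepsilon=T^{-2}$. Higher accuracy then costs only logarithmic factors.

## 4 Related works

**Sampling from approximate marginals.** Sinclair and Jerrum [2] and Hayes and Sinclair [3] sample from constant-factor approximations by backtracking. Golowich et al. [4] obtain nearly quadratic cost by wrapping SMC in a rejection step, and our treatment of a single block adapts their idea. They also give an example in which plain SMC needs $\Omega(\sqrt T)$ particles, hence $\Omega(T^{3/2})$ calls, for vanishing error with exact marginals.

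The closest lower bound is that of Golowich, Moitra and Rohatgi [5]. Their oracle has fixed errors that repetition cannot remove, so their bound does not apply to unbiased estimates.

**Sampling from unbiased estimates.** Pseudo-marginal MCMC [6] and nested SMC [7] are asymptotically exact with unbiased estimates. Batista et al. [8] apply pseudo-marginal methods to reverse diffusion. Chen, Chewi, Daskalakis and Rakhlin [9] show that log-concave sampling from bounded-variance stochastic gradients has accuracy dependence $\Theta(1/\varepsilon)$. We determine the joint dependence on accuracy and horizon for a different oracle, with exact target evaluations available.

**Tools.** Block moves in SMC appear in [10], and median amplification in [11]. Hiding a change of mean in rare large values is standard in heavy-tailed estimation [12]. Multiplicative cascades are classical [13], as is the use of equal weights on end intervals to keep a measure doubling.

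## 5 Discussion

Unbiasedness lowers the cost of sampling from approximate marginals from about $T^2$ to about $T^{6/5}$ under bounded relative variance. The gain comes from using it at only a few checkpoints. No change to resampling, backtracking or the choice of noise levels can lower the exponent further in the worst case.

**Limitations and future work.** The lower bound concerns independent calls to a worst-case estimator. It does not cover methods that correlate the inner randomness or reuse inner samples. This matters for importance-sampling estimators, since weighted draws with bounded relative variance at $t=T$ already give a sampler for $\pi$.

The hard target is piecewise smooth and has structure at exponentially small scales. We do not show that $d^{6/5}$ is optimal over a polynomial range of noise levels. We have not optimized constants or run experiments.

## Appendix A. Theoretical guarantees of Block RDSMC

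**Theorem 2.** *Let $\varepsilon\in(0,1/2]$. Assume (a), (b), and the following weakening of (c), with $c$ sufficiently small:*

**(c′)** *$q(x_t\mid x_{t+1})>0$ wherever $\pi(x_t\mid x_{t+1})>0$, and $\sum_t\mathbb P_\pi(R_t>K)\le c(\varepsilon/T)^3$.*

*With suitable parameters, Algorithm 1 has error at most $\varepsilon$ and cost at most $CTk_*\Lambda^3$. Without (b), the cost increases by at most $C\varepsilon^{-1/(p-1)}\Lambda$.*

**Lemma 1.** *Let $\bar W$ be the average of $m$ independent copies of $W\ge0$, where $\mathbb EW=1$ and $\mathbb EW^p\le K$. Then $\mathbb E(\bar W-2)_+\le Cm^{1-p}$. Moreover, $\mathbb E|\bar W-1|\to0$ as $m\to\infty$, uniformly over such laws.*

*Proof.* Let $W'=\min(W,m)$, with corresponding average $\bar W'$. Then
$$\mathbb E(W-W')\le Km^{1-p},\qquad \mathbb EW'^2\le Km^{(2-p)_+},\qquad \mathbb EW'^{2p}\le Km^p.$$
Rosenthal's inequality states that independent centered variables satisfy
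$$\mathbb E\Big|\sum X_i\Big|^{2p}\le C\Big[\Big(\sum\mathbb EX_i^2\Big)^p+\sum\mathbb E|X_i|^{2p}\Big].$$
It gives
$$\mathbb E|\bar W'-\mathbb E\bar W'|^{2p}\le C\big(m^{-p\min(1,p-1)}+m^{1-p}\big)\le Cm^{1-p}.$$
The second claim follows. For the first, use $(\bar W-2)_+\le(\bar W-\bar W')+|\bar W'-\mathbb E\bar W'|^{2p}$. ∎

Take $k=\lceil k_*\rceil$, $N=\lceil Ck\Lambda\rceil$ and $J=\lceil C\Lambda\rceil$. By Lemma 1, an average of $O(1)$ calls lies in $[v_t/2,2v_t]$ with probability at least $3/4$. The algorithm forms at most $CT^2\Lambda^2$ coarse estimates. With $O(\Lambda)$ averages per median, all lie in their intervals except with probability $\varepsilon/8$. At this cost in TV, we replace each by a draw from its law conditioned on that interval.

Put $\eta=\varepsilon/(4\sqrt n)$ and $m=\lceil C\eta^{-1/(p-1)}\rceil$. Fix a block from $a$ to $b$. Since $4\bar v\ge2v_b(y)$, Lemma 1 gives
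$$\beta(y):=\frac{\mathbb E\min\{4\bar v,\bar\pi\}}{v_b(y)}\in[1-\eta,1]\qquad\text{whenever }v_b(y)>0.\tag{2}$$
Let $P(x,\cdot)$ be the true law of $x_b$ given $x_a=x$, and let
$$\tau(x)=\sum_{t=b}^{a-1}\mathbb P_\pi(R_t>K\mid x_a=x).$$

**Lemma 2.** *Let $\gamma(dy)$ be the probability that one attempt from $x$ accepts a point in $dy$. There is a measure $\gamma^*\ge\gamma$, proportional to $\beta(y)P(x,dy)$ and of mass at least $1/128$, such that $\gamma^*-\gamma$ has mass at most*
$$2e^{-N/(24K^2k)}+5N\tau(x).$$

*Proof.* Let $\hat Z_t=\prod_{s=t}^a\frac1N\sum_iw_s^{(i)}$ and $c_0=\bar v_a/v_a(x)\in[1/2,2]$. Omitting particles of weight zero, define
$$\mu_t=\frac{c_0\hat Z_{t+1}}N\sum_iw_t^{(i)}\frac{v_t(x_t^{(i)})}{\bar v_t^{(i)}}\,\delta_{x_t^{(i)}},\qquad M_t=\mu_t(1).$$
Set $\mu_t=0$ after extinction. Then $\mu_a=\delta_x$ and $M_t/2\le c_0\hat Z_t\le2M_t$. The estimates $\bar v_t^{(i)}$ cancel from $\mu_t$.

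Suppose particle $i$ at time $t$ has ratio $R^{(i)}$, and its parent $x'$ has coarse estimate $\bar v'$. By (1),
$$\mu_t=\frac{M_{t+1}}N\sum_iU_i\delta_{x_t^{(i)}},\qquad U_i=\frac{c_0\hat Z_{t+1}}{M_{t+1}}\frac{v_{t+1}(x')}{\bar v'}R^{(i)}\in\big[R^{(i)}/4,\,4R^{(i)}\big].$$
Given the past, the particles are i.i.d. The resampling rule gives, for $h\ge0$,
$$\mathbb E\big[M_{t+1}U_i\,h(x',x_t^{(i)})\mid\text{past}\big]=\iint h(x_{t+1},x_t)\,\pi(dx_t\mid x_{t+1})\,\mu_{t+1}(dx_{t+1}).\tag{3}$$
Thus $M_t$ is a martingale as $t$ decreases, and $\mathbb E[\mu_b\mid c_0]=P(x,\cdot)$.

Define $\gamma^*$ by replacing $\min\{1,\hat Z/8\}$ with $\hat Z/8$. Integrating out $\bar\pi$ and the last coarse estimates gives
$$\gamma^*(dy)=\tfrac1{32}\,\mathbb E[c_0^{-1}]\,\beta(y)P(x,dy).$$
This has mass at least $1/128$. Since $\hat Z\le4M_b$, the mass of $\gamma^*-\gamma$ is at most $\mathbb E(M_b-2)_+$.

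The variable $M_b$ is the product over steps of $\frac1N\sum_iU_i$. Let $M'$ be the same product with $U_i\mathbf 1\{R^{(i)}\le K\}$ in place of $U_i$. Each factor of $M'$ is conditionally an average of $N$ i.i.d. variables in $[0,4K]$ with mean at most 1. Hoeffding's lemma and $u^\lambda\le e^{\lambda(u-1)}$ give $\mathbb EM'^\lambda\le e^{2\lambda^2K^2k/N}$. Taking $\lambda=N/(8K^2k)\ge1$,
$$\mathbb E(M'-2)_+\le2^{1-\lambda}\,\mathbb EM'^\lambda\le2e^{-\lambda/3}.$$

Finally, $M_b=M'$ unless some event $E_{t,i}=\{R^{(i)}>K\text{ at time }t\}$ occurs. On that event $1\le4U_i$. The martingale property, conditional independence and (3) give
$$\mathbb E[M_b;E_{t,i}]=\mathbb E[M_t;E_{t,i}]\le\mathbb E[M_{t+1}(U_i+1);E_{t,i}]\le5\,\mathbb P_\pi(R_t>K\mid x_a=x).$$
Summing over $t$ and $i$ gives $\mathbb E(M_b-M')\le5N\tau(x)$. ∎

**Proof of Theorem 2.** Let $\hat P(x,dy)\propto\beta(y)P(x,dy)$ be the tilted kernel. By (2), $\log\beta\in[-2\eta,0]$, so Hoeffding's lemma gives
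$$\mathrm{KL}\big(P(x,\cdot)\,\|\,\hat P(x,\cdot)\big)=\log P\beta-P\log\beta\le\eta^2/2.$$
By the chain rule and Pinsker's inequality, the true and tilted chains of block endpoints are within $\eta\sqrt n/2=\varepsilon/8$ in TV.

Call a starting point $x$ *good* if $5N\tau(x)\le2^{-12}\varepsilon/n$. For such $x$, Lemma 2 bounds the mass of $\gamma^*-\gamma$ by $2^{-11}\varepsilon/n$. An attempt then succeeds with probability at least $1/256$, and the accepted law is within $\varepsilon/(16n)$ of $\hat P(x,\cdot)$. Allowing for $J$ rejections, the block has error at most $\varepsilon/(8n)$ relative to $\hat P$.

By Markov's inequality, (c′) and $nN\le CT\Lambda$, the true chain meets a bad starting point with probability at most $\varepsilon/8$. The tilted chain therefore does so with probability at most $\varepsilon/4$. Coupling the algorithm to the tilted chain block by block, the total error is at most
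$$\varepsilon/8+\varepsilon/8+\varepsilon/4+\varepsilon/8<\varepsilon.$$

The cost is at most $CnJ(kN\Lambda+m)\le C(Tk\Lambda^3+nm\Lambda)$. If $k_*<T$, then $n/\varepsilon^2\le2k^{4p-4}$, so $m\le Ck^2$ and the bound follows. If $k_*=T$, there is one block and $m\le C\varepsilon^{-1/(p-1)}$. Under (b), this block has $\beta=1$ already with $m=1$. ∎

## Appendix B. The lower bound

Fix the schedule $\sigma_0=0$, $\sigma_t=2^{t-T}$ for $t\ge1$, and $\alpha_t^2=1-\sigma_t^2$. Thus $\pi_T=\phi$. With $\varrho=\alpha_{t+1}/\alpha_t$, fix the proposals
$$q(\cdot\mid x_{t+1})=\mathcal N\big(\varrho x_{t+1},\,2(1-\varrho^2)\big).$$

**Theorem 3.** *Let $p>1$, $T\ge T_0(p)$ and $\varepsilon\in(0,1/30]$. Suppose an algorithm has error at most $\varepsilon$ for every target on $\mathbb R$ and every estimator satisfying (a)–(c) with $K=2$, for this schedule and these proposals. Then its cost is at least $cTk_*/\log^4T$.*

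*This remains true if it may make calls at any $\sigma\in(0,1]$, with $\alpha^2=1-\sigma^2$ and marginal $v_\sigma$, and each such call also returns a score estimate $\hat s$ satisfying*
$$\mathbb E[\hat\pi\hat s]=v_\sigma'(x),\qquad\mathbb E\big|\hat s-(\log v_\sigma)'(x)\big|^2\le2\alpha^2/\sigma^2.$$

Let $Q$ be the cost. We may assume $Q\le T^2$. We may also assume $\varepsilon\ge T^{-2p}$, since $k_*=T$ at and below that value.

Let $\kappa\le1/10$ be a small constant, chosen in B.2. The constants in $O(\kappa)$ do not depend on $\kappa$. Let $D$ be the least power of two with $D\ge(T/\varepsilon)^{40}$, so $\log D\le C\log T$. Set
$$H_0=\Big\lfloor\frac{T-1}{\log_2D}\Big\rfloor-1,\qquad k=\Big\lceil\min\big\{H_0,(H_0/\varepsilon^2)^{\frac1{4p-3}}\big\}\Big\rceil,\qquad n=\lfloor H_0/k\rfloor,\qquad H=nk,$$
$$\eta=\frac{30\varepsilon}{\sqrt n},\qquad\nu=\frac{\kappa^2}{8\log D},\qquad\delta=\frac{2\eta}{k\nu},\qquad r=\Big(\frac{2\eta}\kappa\Big)^{\frac p{p-1}},\qquad\zeta=D^{-1/8}.$$
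Since $n/\varepsilon^2\ge H_0/(2k\varepsilon^2)\ge ck^{4p-4}$, we have
$$\eta\le Ck^{2-2p},\qquad r\le C\eta/k^2.\tag{4}$$
Also $k\ge H_0^{1/(4p-3)}$. For large $T$, therefore, $\eta\le\kappa/3$, $\delta\le1/4$, $r\le1$ and $\zeta\le\kappa$.

### B.1 The target

For $0\le j\le H$, the *cells* of level $j$ are the intervals $[i\ell_j,(i+1)\ell_j)$, where $\ell_j=D^{-j-1}$. Cells that differ by an integer shift are identified. Let $I_j(y)$ be the level-$j$ cell containing $y$. Each cell of level below $H$ has $D$ children, of which the first and last are *end children*.

Give the cells of levels $0,k,\dots,(n-1)k$ independent uniform signs. Let $\theta_b(y)$ be the sign of $I_{bk}(y)$. Given the signs, draw independent variables $g_I$ for the cells of levels $1,\dots,H$ as follows. For an end child, $g_I=0$. For any other cell with level in $(bk,(b+1)k]$,
$$g_I\sim\mathcal N\big(0,\ \nu(1+\delta\theta_b)\big),$$
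where $\theta_b$ is the sign of its level-$bk$ ancestor. Let $\bar g_I$ be $g_I$ clipped to $[-\kappa,\kappa]$. Define
$$f_j(y)=\exp\sum_{i=1}^j\big(\bar g_{I_i(y)}-\nu/2\big),\qquad f=f_H,\qquad\tilde\pi=\phi f.$$
Given the signs, $\mathbb P(|g_I|>\kappa)\le2D^{-2}$. By Cauchy–Schwarz, cells other than end children satisfy
$$\mathbb E\big[e^{\bar g_I-\nu/2}\mid\text{signs}\big]=e^{\eta\theta_b/k}\big(1+O(1/D)\big).\tag{5}$$

For $j<H$ and $b=\lfloor j/k\rfloor$, define
$$a_j(\theta)=e^{\eta\theta(b+1-j/k)}(\cosh\eta)^{n-b-1},\qquad V_j(y)=f_j(y)\,a_j(\theta_b(y)).$$
Put $a_H\equiv1$ and $V_H=f$. Then $V_j$ is constant on level-$j$ cells, and $|\log(V_{j+1}/V_j)|\le3\kappa$.

**Lemma 3.** *There is an event $\mathcal G$ of probability at least $1-1/D$ on which, for every $j$, the average of $f/V_j$ over every level-$j$ cell is within $D^{-1/4}$ of 1.*

*Proof.* Fix a cell of level $j<H$ and condition on all variables of levels at most $j$. The ratios $V_{j+1}/V_j$ on its children are independent and lie in $[0,2]$. By (5) and $\mathbb Ee^{\eta\theta}=\cosh\eta$, their average has mean $1+O(1/D)$. By Hoeffding's inequality, it is within $2D^{-1/3}$ of 1 except with probability $2\exp(-D^{1/3}/2)$.

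There are at most $D^{H+1}\le2^T$ such cells, so a union bound gives the stated probability. Iterating over levels gives relative error at most $4HD^{-1/3}\le D^{-1/4}$. ∎

For $\sigma\in[0,1]$, let $j(\sigma)$ be the least $j\le H$ with $\ell_j\le\sigma/D$, or $H$ if there is none.

**Lemma 4.** *Let $j=j(\sigma)$. For all real $z,u$,*
$$|\log V_j(z+\sigma u)-\log V_j(z)|\le\kappa(9+2|u|).\tag{6}$$
*On $\mathcal G$, for $i\in\{0,1\}$,*
$$\big|\mathbb E_\xi[\xi^i(f-V_j)(z+\sigma\xi)]\big|\le CD^{-1/4}V_j(z).\tag{7}$$

*Proof.* At levels $i$ with $\ell_i\ge\sigma|u|$, the two points lie in equal or adjacent cells. After the first level at which these differ, they are adjacent with different parents, so both are end children. These levels contribute at most $2\kappa$ in total.

For $1\le i\le j$, the definition of $j$ gives $\ell_i>\sigma D^{j-2-i}$. Hence at most $3+|u|$ levels remain, each contributing at most $2\kappa$. The factor $a_j$ contributes at most $2\eta\le\kappa$. This proves (6).

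If $j=H$, then (7) is trivial. Otherwise, each level-$j$ cell corresponds to an interval $\mathcal I$ of values of $\xi$, of length at most $1/D$. Put $h(u)=u^i\phi(u)$. Compare $h$ with its value at one point of $\mathcal I$ and apply Lemma 3. The contribution of $\mathcal I$ is at most
$$|\mathcal I|\,V_j\cdot\Big(D^{-1/4}\sup_{\mathcal I}|h|+3D^{-1}\sup_{\mathcal I}|h'|\Big),$$
with $V_j$ evaluated on that cell. Sum over $\mathcal I$, using (6) and $|h(u)|+|h'(u)|\le Ce^{-u^2/4}$. ∎

### B.2 The estimator

Work on $\mathcal G$, and let $F(z,\sigma)=\mathbb E_\xi f(z+\sigma\xi)$. Gaussian conditioning and differentiation give
$$v_\sigma(x)=\phi(x)F(\alpha x,\sigma),\qquad v_\sigma'(x)=\phi(x)\,\mathbb E_\xi\big[(-x+\alpha\xi/\sigma)f(\alpha x+\sigma\xi)\big].$$
By Lemma 4, with $j=j(\sigma)$,
$$F(z,\sigma)=(1+O(\kappa))V_j(z),\qquad\mathbb E_\xi[\xi f(z+\sigma\xi)]=O(\kappa)V_j(z).\tag{8}$$

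A call at $\sigma=0$ returns $\tilde\pi(x)$. A call at $\sigma>0$ puts $z=\alpha x$ and draws $y=z+\sigma\xi$ and $B\sim\mathrm{Bernoulli}(r)$ independently. It returns
$$\hat\pi=\phi(x)\hat F,\qquad\hat s=-x+\alpha\hat\xi/\sigma,$$
where an independent coin chooses between two branches.

- **Main branch, probability $1-\zeta$.** Set $\hat\xi=\xi$ and, with $b=\lfloor j/k\rfloor$,
$$\hat F=f_j(y)\Big[a_j(-1)+\frac Br\big(a_j(\theta_b(y))-a_j(-1)\big)\Big].\tag{9}$$
 For $j=H$, this means $\hat F=f(y)$.
- **Correction branch, probability $\zeta$.** Set $\hat F=A_0$ and $\hat\xi=A_1/A_0$, where
$$A_i=\mathbb E_\xi[\xi^iV_j(y)]+\zeta^{-1}\mathbb E_\xi[\xi^i(f-V_j)(y)].$$

**Unbiasedness and moments.** Averaging (9) over $B$ gives $V_j(y)$. Hence $\mathbb E[\hat F\hat\xi^i]=\mathbb E_\xi[\xi^if(y)]$ for $i=0,1$, which proves both unbiasedness identities. Since $\zeta^{-1}D^{-1/4}\le\kappa$, Lemma 4 gives $A_0=(1+O(\kappa))V_j(z)$ and $A_1=O(\kappa)V_j(z)$.

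In the main branch, $0<\hat F\le V_j(y)(1+2\eta B/r)$, and $\|2\eta B/r\|_p=\kappa$. By (6) and (8), $\|\hat F\|_p\le(1+O(\kappa))F$. By (8), the mean squared score error is at most $(1+O(\kappa))\alpha^2/\sigma^2$.

**Proposals.** Write $x_t=\varrho x_{t+1}+\sqrt{1-\varrho^2}\,u$. The forward kernel is reversible with respect to $\phi$, so
$$R_t=\sqrt2\,e^{-u^2/4}\,\frac{F(\alpha_tx_t,\sigma_t)}{F(\alpha_{t+1}x_{t+1},\sigma_{t+1})}.$$
We have $|\alpha_tx_t-\alpha_{t+1}x_{t+1}|\le\sigma_{t+1}|u|$ and $j(\sigma_t)-j(\sigma_{t+1})\in\{0,1\}$. For $t=0$, the latter holds because $\ell_H\ge\sigma_1$. By (6) and (8),
$$R_t\le\sqrt2\exp\big(-u^2/4+O(\kappa)(1+|u|)\big)\le\sqrt2\,e^{O(\kappa)}.$$

We now fix $\kappa$ small enough that $A_0>0$ and all the conditions of Theorem 3 hold on $\mathcal G$.

### B.3 The target favors positive signs

Let $S(y)=\sum_{b=0}^{n-1}\theta_b(y)$ and $\Psi(y)=\sin(S(y)/\sqrt n)$.

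**Lemma 5.** *Averaging over the random target, $\mathbb E[\mathbf 1_{\mathcal G}\,\pi(\Psi)]\ge5\varepsilon-O(D^{-1/4})$.*

*Proof.* Put $Z_*=(\cosh\eta)^n$. If $y$ lies in no end child, (5) gives
$$\mathbb E[f(y)\mid\text{signs}]=e^{\eta S(y)}(1+O(H/D)).$$
For other $y$ this is still an upper bound, because $\nu/2\ge\eta/k$. The density of $\xi$ modulo 1 is at most 2, so those $y$ have Gaussian measure at most $4H/D$. Thus, for $|h|\le1$,
$$\mathbb E\big[(Z/Z_*)\,\pi(h(S))\big]=\mathbb Eh(S_\eta)+O(H/D),\tag{10}$$
where $S_\eta$ is a sum of $n$ independent signs with mean $\tanh\eta$.

On $\mathcal G$, (7) gives $Z=F(0,1)=(1+O(D^{-1/4}))\mathbb E_\xi V_0(\xi)$. The ratio $\mathbb E_\xi V_0(\xi)/Z_*$ is an average of independent copies of $e^{\eta\theta}/\cosh\eta$, with weights at most $2/D$. It has mean 1 and variance at most $2/D$. Hence
$$\mathbb E\big[\mathbf 1_{\mathcal G}|Z/Z_*-1|\big]=O(D^{-1/4}).$$
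Taking $h=1$ in (10) now gives $\mathbb E[\mathbf 1_{\mathcal G^c}Z/Z_*]=O(D^{-1/4})$. Therefore
$$\mathbb E[\mathbf 1_{\mathcal G}\,\pi(\Psi)]=\mathbb E\sin(S_\eta/\sqrt n)+O(D^{-1/4}).$$

With $u=n^{-1/2}$, the last expectation is the imaginary part of $(\cos u+\mathrm i\tanh\eta\sin u)^n$. The modulus is at least $\cos^nu\ge1/2$. The argument is $n\arctan(\tanh\eta\tan u)$. Since $\eta\sqrt n\le1$, it lies between $\frac{3\pi}{16}\eta\sqrt n$ and $\tan1<\pi/2$. The imaginary part is thus at least $\frac3{16}\eta\sqrt n\ge5\varepsilon$. ∎

### B.4 Few calls cannot reproduce this preference

One call may involve every level of the cascade. The next lemma shows that its information about the variances is nevertheless $O(\delta^2)$ on average, even under adaptive choices.

**Lemma 6.** *Let $g\sim\mathcal N(0,\Gamma)$, where $\|\Gamma-\nu I\|\le\delta\nu$ and $\delta\le1/4$. A deterministic rule observes at most $Q$ linear forms in $g$, each chosen from the earlier answers. The laws of the answers under covariances $\Gamma$ and $\nu I$ are within $\delta\sqrt Q$ in TV.*

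*Proof.* Skip forms in the span of earlier ones, and append further forms if needed. We may then assume exactly $Q'=\min(Q,\dim g)$ linearly independent forms. Let $A(y)$ be their matrix when the answers are $y$. Multiplying the successive conditional densities shows that the answers have density
$$p(y)=\mathcal N(y;0,\Sigma),\qquad\Sigma=A(y)\Gamma A(y)^\top.$$
Put $w=\Sigma^{-1/2}y$. Then $|w|^2$ is the sum of the squared standardized innovations, so $\mathbb E_p|w|^2=Q'$.

Let $\Delta=\nu I-\Gamma$, and let $p_\pm$ be the answer densities under $\Gamma\pm\Delta$. The matrix $G=\Sigma^{-1/2}A\Delta A^\top\Sigma^{-1/2}$ has norm at most $\delta/(1-\delta)$. For every $y$,
$$\log\frac{p^2}{p_+p_-}=\tfrac12\log\det(I-G^2)+w^\top G^2(I-G^2)^{-1}w\le2\delta^2|w|^2.$$
Hence $\mathrm{KL}(p\|p_+)+\mathrm{KL}(p\|p_-)\le2\delta^2Q$. Drop the second term and apply Pinsker's inequality. ∎

**Proof of Theorem 3.** We compare three experiments, each with output $X$.

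*Real experiment.* Draw the target and, on $\mathcal G$, run the algorithm with the estimator of B.2. Its accuracy and Lemma 5 give
$$\mathbb E[\mathbf 1_{\mathcal G}\Psi(X)]\ge3\varepsilon-O(D^{-1/4}).$$

*Ideal experiment.* Run the algorithm whether or not $\mathcal G$ holds. Always use the main branch, and use the unclipped $g_I$ in every answer. Set $X=0$ if the algorithm gives no output within $Q$ calls.

Given the signs and the past, Gaussians not yet involved in a call retain their prior law. Each call involves at most $H$ of them. So the two experiments can be coupled to agree, with $\mathcal G$ holding, except with probability
$$1/D+Q\zeta+2QH/D^2=o(\varepsilon).$$
For large $T$, it follows that $\mathbb E_{\rm ideal}\Psi(X)\ge2\varepsilon$.

Beyond its own randomness, an ideal call uses one linear form $\sum_{i\le j}g_{I_i(y)}$. When $B=1$ it also uses at most one sign, which we call *revealed*. Let $S'$ be the sum of the unrevealed signs among $\theta_0(X),\dots,\theta_{n-1}(X)$. Since $\mathbb E|S(X)-S'|\le rQ$,
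$$\mathbb E_{\rm ideal}\sin(S'/\sqrt n)\ge2\varepsilon-rQ/\sqrt n.$$

*Null experiment.* Modify the ideal experiment so that every Gaussian has variance $\nu$, independently of the signs. Given the answers, the revealed signs and all internal randomness, the unrevealed signs are independent and uniform. Hence $\mathbb E_{\rm null}\sin(S'/\sqrt n)=0$.

Now fix the signs and the internal randomness of the algorithm and estimator. Then $S'$ is the same function of at most $Q$ adaptive linear observations in the ideal and null experiments. Lemma 6 and (4) give
$$2\varepsilon\le\frac{rQ}{\sqrt n}+2\delta\sqrt Q\le C\varepsilon\,\frac Q{nk^2}+\frac{120\,\varepsilon}\nu\sqrt{\frac Q{nk^2}}.$$
Thus $Q\ge c\nu^2nk^2$. Finally, $\nu\ge c/\log T$, $nk\ge H_0/2\ge cT/\log T$, and $k\ge(H_0/T)k_*\ge ck_*/\log T$. ∎

## Appendix C. Extensions

### C.1 General targets in $\mathbb R^d$

**Corollary 4.** *Let $X\sim\pi$ satisfy $\mathbb E|X|^2\le1$. Let $\sigma,\varepsilon\in(0,1/2]$ and $L=\log(1/(\sigma\varepsilon))$. Suppose (a) holds with $p=2$ for the densities $\pi*\mathcal N(0,s^2I)$, $s\ge\sigma$. Then $\pi*\mathcal N(0,\sigma^2I)$ can be sampled with error $\varepsilon$ at cost*
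$$\big((dL)^{6/5}\varepsilon^{-2/5}+\varepsilon^{-1}\big)\,\mathrm{polylog}(dL/\varepsilon).$$

*Proof.* Put $\lambda=C\log(dL/\varepsilon)\ge1$ and $u=1/(2\lambda^2d)$. Use $\alpha_t=1$, $\sigma_t^2=\sigma^2(1+u)^t$ and $q(\cdot\mid x_{t+1})=\mathcal N(x_{t+1},u\sigma_t^2I)$. After $T=O(d\lambda^2L)$ steps, $\sigma_T\ge1/\varepsilon$. Convexity of KL and Pinsker's inequality then place $\pi_T$ within $\varepsilon/2$ of $\mathcal N(0,\sigma_T^2I)$.

The ratio $R_t$ is the density of the law of $(x_{t+1},x_t)$ with respect to $\pi_{t+1}\otimes q$. Both laws arise from their versions for $X=0$ by adding an independent $(X,X)$. By data processing, $\mathbb E_\pi R_t^\lambda$ is at most its value for $X=0$. In that case $R_t$ is distributed as
$$(1+u)^{d/2}\exp\Big(\sqrt{u/(1+u)}\,\langle z_1,z_2\rangle\Big),$$
with $z_1,z_2$ independent standard Gaussian vectors. Therefore
$$\mathbb E_\pi R_t^\lambda\le(1+u)^{\lambda d/2}(1-\lambda^2u)^{-d/2}\le e^{1/4}\sqrt2<2.$$
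It follows that $\sum_t\mathbb P_\pi(R_t>e)\le2Te^{-\lambda}$. For $C$ large, this gives (c′) with $\max(K,e)$ in place of $K$. Apply Theorem 2 without (b), at accuracy $\varepsilon/2$. ∎

### C.2 Autoregressive sampling

**Corollary 5.** *Let $\pi$ be a distribution on $\{0,1\}^T$, let $x_t$ be the first $T-t$ bits, and let $v_t$ be the unnormalized mass of that prefix. Under (a) and (b), for $\varepsilon\le1/30$ and large $T$, the optimal worst-case cost lies between $cTk_*/\log^4T$ and $CTk_*\Lambda^3$.*

*Proof.* A uniform next bit satisfies (c). Appendix A uses no property of Gaussian transitions, so it gives the upper bound.

For the lower bound, identify prefixes with dyadic intervals of $[0,1)$ and take $\tilde\pi=f$. This function is constant on dyadic intervals of length $2^{-T}$. For a prefix interval $I$, let $j$ be the least level with $\ell_j\le|I|$, or $H$ if there is none. Draw $y$ uniformly from $I$ and return $2^T|I|\hat F$, with $\hat F$ as in B.2.

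The function $V_j$ varies by a factor $e^{O(\kappa)}$ on $I$, because either $j=0$ or $I$ lies in one cell of level $j-1$. Lemma 3 bounds the mean of $f-V_j$ on $I$ by $O(D^{-1/4})V_j$. These two facts replace Lemma 4 and give (a). Calls at full strings are exact. Sections B.3 and B.4 then apply with the uniform law on $[0,1)$ in place of $\phi$. ∎
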